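# The flexibility of the action of $GL(n+1,\mathbb R)$ on natural exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassairi and Letac classify exponential families on $\mathbb R^n$ by moving the graph of a cumulant function, an operation which only sometimes gives a new cumulant. We show that any finitely many probabilities can be weakly approximated by laws whose cumulants are prescribed distinct shears of a single function. In particular, reciprocal pairs are dense among all pairs of real laws. The set of shears giving a cumulant can be any closed set if $n=1$, and any closed convex set containing no line if $n\ge2$. On the other hand, if all shears on a closed convex plane curve give infinitely divisible laws, so do those inside it.

*Keywords*: Actions of $GL(n+1,\mathbb R)$, Kendall identity, normal inverse Gaussian law, reciprocity, variance functions.

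## 1 Introduction

### 1.1 Description

A natural exponential family on $\mathbb R^n$ is encoded by the graph of its cumulant function $k$. Hassairi [3] and Hassairi and Letac [4] let the group $G=GL(n+1,\mathbb R)$ move these graphs, and they obtain in this way the $n+3$ orbits of simple cubic families. A moved graph need not come from a positive measure, so two questions arise. Which moves give a cumulant? And when a move does, what does the first law say about the second?

Up to affinities and multiplication by a Jorgensen parameter $\lambda>0$, every move is a *shear*. A shear replaces $k$ by the solution of
$$k_c(\theta)=k\big(\theta+c\,k_c(\theta)\big),\qquad c\in\mathbb R^n.\tag{1}$$
Both questions have a classical answer in a one-sided situation. Let $k$ be the exponent of a centered Lévy process $X$ such that $\langle c,X_t\rangle$ has no negative jumps. Then $\lambda k_c$ is the cumulant of $X$ stopped when $t-\langle c,X_t\rangle$ reaches $\lambda$. These $c$ form a convex cone. If $X_t$ has density $f(t,x)$, the identity of Kendall [6] and Zolotarev [11] gives the new density as
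$$\frac{\lambda}{\lambda+\langle c,x\rangle}\,f(\lambda+\langle c,x\rangle,x).\tag{2}$$

This mechanism underlies the reciprocity of Letac and Mora [9], and Section 7 of [4], which follows Rouquès, is built on (2). The circle law of [4, Example 2.2] shows that there are other cases. Further particular families are studied by Kokonendji [7], Sacchetti [10] and Letac [8]. We know of no earlier description of what can happen in general.

We prove that without one-sidedness, neither the cone nor the link between the two laws survives.

- For prescribed distinct $c_1,\dots,c_N$, the functions $k_{c_1},\dots,k_{c_N}$ can be the cumulants of laws arbitrarily close, in the weak topology, to any $N$ given probabilities (Theorem 3.1).
- The set of $c$ for which $k_c$ is a cumulant can be any closed subset of $\mathbb R$. In $\mathbb R^n$ it can be any closed convex set containing no line, and any compact set whose complement is a union of hyperplanes (Corollary 4.2).
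- For $n\ge2$ there is nevertheless a constraint. If $k_c$ is infinitely divisible on the boundary of a compact convex set of dimension at least two, it is so on the whole set (Theorem 5.2).

### 1.2 Contents

Section 1.3 fixes the vocabulary. Section 2 proves that suitable small perturbations of the sphere are graphs of cumulants; all our examples are built from these. Section 3 prescribes the laws, and Section 4 prescribes the directions. Section 5 extends (2) along arcs of shears and deduces the constraint.

### 1.3 Basics for shears

We write $L_\mu(\theta)=\int e^{\langle\theta,x\rangle}\mu(dx)$ and $k_\mu=\log L_\mu$. A real-analytic function on a convex open set is a *cumulant* if it equals $k_\mu$ on a non-empty open subset, for some positive measure $\mu$. The equality then holds on the whole set, because a one-dimensional Laplace transform of a positive measure is singular at the finite ends of its interval of convergence. The function is a *Lévy exponent* if all its positive multiples are cumulants.

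A *germ* is a real-analytic function $k$ near $0\in\mathbb R^n$ with $k(0)=0$, $k'(0)=0$ and $k''(0)$ positive definite. Its surface is $S_k=\{(\theta,-k(\theta))\}$. Equation (1) defines a germ $k_c$, jointly analytic in $(c,\theta)$, with $k_c(\theta-ck(\theta))=k(\theta)$. We put
$$C(k)=\{c\in\mathbb R^n;\ k_c\text{ is a Lévy exponent}\}.$$
This set is closed, by the continuity theorem for Laplace transforms.

For $g=\begin{bmatrix}A&b\\c^T&d\end{bmatrix}\in G$, let $h_g(m)=(Am+b)/(c^Tm+d)$. The transformation $T_g$ of variance functions corresponds to moving $S_k$ by $g^T$ [4, Theorem 3.3]. If $\lambda=c^Tm_0+d>0$ and $m_1=h_g(m_0)$, then
$$g=\begin{bmatrix}A-m_1c^T&m_1\\0&1\end{bmatrix}\begin{bmatrix}I_n&0\\c^T&\lambda\end{bmatrix}\begin{bmatrix}I_n&-m_0\\0&1\end{bmatrix}.\tag{3}$$
The outer factors act as affinities, and the middle one sends $k$ to $\lambda k_c$.

Say that a positive measure $\sigma$ on $\mathbb R^{n+1}$ *represents* a piece of hypersurface if $L_\sigma=1$ on it. Let $w_c=(-c,1)$. Then $\lambda k_c=k_\nu$ if and only if $S_k$ is represented near $0$ by the image of $\nu$ under $x\mapsto(x,\lambda+\langle c,x\rangle)$. This image lies on the hyperplane $\langle w_c,X\rangle=\lambda$.

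An *ovaloid* $S$ is the boundary of a convex body, real-analytic and with positive curvature. For a unit vector $v$, the side of $S$ facing $v$ is $\{\theta-k^v(\theta)v\}$, where $k^v$ is a convex function on an open subset of $v^\perp$. We have $ak^v=k_\rho$ if and only if the translate of $\rho$ by $av$ represents this side.

Let $\mathbf e=(0,\dots,0,1)$ and let $z^*\in S$ have outer normal $\mathbf e$. The *germ of $S$* is the germ $k$ with $S-z^*=S_k$ near $0$. Translating a surface only multiplies its representing measures by an exponential. Hence, for $v=w_c/|w_c|$,
$$\lambda k_c\text{ is a cumulant}\iff\frac{\lambda}{|w_c|}\,k^v\text{ is a cumulant}.\tag{4}$$

On complex vectors $\langle\cdot,\cdot\rangle$ is bilinear, $z^2=\langle z,z\rangle$, and $|z|$ is the Hermitian norm. A holomorphic map is *real* if it commutes with conjugation. The letter $K$ denotes positive constants which may change from line to line.

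## 2 Perturbations of the sphere

### 2.1 A neighborhood of the circle law

The function $-\sqrt{r^2-\theta^2}$ is the Lévy exponent of a normal inverse Gaussian law [1], that is, of a Brownian motion at an inverse Gaussian time. For $f$ holomorphic on the tube $\mathcal T=\{\theta\in\mathbb C^n;\ |\mathrm{Re}\,\theta|<4\}$, let
$$\|f\|=\sup_{\mathcal T}\,(1+|\theta|)^{n+1}|f(\theta)|.$$

**Proposition 2.1.** *There is $\eta_0>0$, depending only on $n$, with the following property. If $\alpha,\beta$ are real holomorphic on $\mathcal T$ and $\|\alpha\|,\|\beta\|\le\eta_0$, then there is a positive measure $\omega$ such that, for real $|\theta|\le1/2$,*
$$\alpha(\theta)-\sqrt{1-\theta^2-\beta(\theta)}=-\sqrt{2-\theta^2}+L_\omega(\theta),\qquad L_\omega(\theta)\le2.\tag{5}$$
*In particular this function is a Lévy exponent.*

**Proof.** Let $\mathcal P$ be the set of Laplace transforms of positive measures which are finite on $|\theta|\le1/2$. It is stable under sums, products and convergent series. It contains
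$$P=(2-\theta^2)^{-1/2}=\int_0^\infty e^{s\theta^2}e^{-2s}\frac{ds}{\sqrt{\pi s}},\qquad Q=(4-\theta^2)^{-1}=\int_0^\infty e^{s\theta^2}e^{-4s}ds,$$
since $e^{s\theta^2}$ is the transform of $(4\pi s)^{-n/2}e^{-|x|^2/4s}$. Keeping only $1+|x|/2\le s\le2+|x|/2$ shows that the densities corresponding to $P$ and $Q$ are at least $e^{-3|x|}/K$. Moreover $KP-PQ\in\mathcal P$, because $\int_0^se^{-2(s-r)}r^{-1/2}dr\le Ks^{-1/2}$.

A real $f$ with $\|f\|<\infty$ is the Laplace transform of the real function
$$x\mapsto(2\pi)^{-n}\int f(\theta+i\xi)\,e^{-\langle\theta+i\xi,x\rangle}d\xi .$$
This integral does not depend on the real point $\theta\in\mathcal T$, and the choice $\theta=3x/|x|$ bounds it by $K\|f\|e^{-3|x|}$. Therefore $f+K\|f\|P$ and $f+K\|f\|Q$ are in $\mathcal P$. For small $\eta_0$ it follows that
$$\alpha+\tfrac14P\in\mathcal P,\qquad(\beta+\tfrac12)P\in\mathcal P.$$

Now $1-\sqrt{1-y}=y/2+\sum_{j\ge2}\gamma_jy^j$ with $\gamma_j>0$. Taking $y=(1+\beta)P^2\in(0,1)$ gives
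$$\alpha-\sqrt{1-\theta^2-\beta}+\sqrt{2-\theta^2}=(\alpha+\tfrac14P)+\tfrac12(\beta+\tfrac12)P+\sum_{j\ge2}\gamma_j\big((1+\beta)P\big)^jP^{j-1}.$$
The right side is in $\mathcal P$, and the left side is at most $2$. ∎

### 2.2 Perturbations which are small in one direction

For a unit vector $v\in\mathbb R^{n+1}$, let $U_v(r)$ be the set of points of $\mathbb C^{n+1}$ at distance less than $r$ from the cone
$$\{\pm|\xi|v+i\xi;\ \xi\in v^\perp\},$$
and let $U_v=U_v(30)$. Every $U_v$ contains the ball $|z|<30$. For a real unit vector $u$, the definition gives
$$|\mathrm{Re}\langle u,z\rangle|\ge\tfrac12|\langle u,v\rangle|\,|z|-45\qquad(z\in U_v).\tag{6}$$

The next proposition controls the direction $v$ through $U_v$ alone. Non-parallel directions have sets $U_v$ which separate at infinity, so we shall be able to treat them independently.

**Proposition 2.2.** *There is $\eta>0$, depending only on $n$, with the following property. Let $S$ be one of these two sets:*

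1. *$\{z\in\mathbb R^{n+1};\ |z|<2,\ z^2-1+\phi(z)=0\}$, where $\phi$ is real holomorphic on $U_v(20)$ and $|\phi(z)|\le\eta(1+|z|)^{-n-2}$;*
2. *the image of the unit sphere by $z\mapsto z+\Xi(z)$, where $\Xi:U_v\to\mathbb C^{n+1}$ is real holomorphic and $|\Xi(z)|\le\eta(1+|z|)^{-n-3}$.*

*Then $S$ is an ovaloid and $k^v$ has the form (5).*

**Proof.** *Case 1.* By the Cauchy inequalities, $S$ is $C^2$-close to the sphere, hence is an ovaloid.

Let $\theta=x+i\xi$ with $x,\xi\in v^\perp$ and $|x|<4$. Choose $\tau$ with $\tau^2=1-\theta^2$ and $\mathrm{Re}\,\tau\ge0$, and put $d=|\tau-|\xi||$. We have
$$d\,|\tau+|\xi||\le15+8|\xi|,\qquad|\tau+|\xi||\ge\max(d,|\xi|).$$
Hence $d^2\le15+8d$, and $d<10$. Consequently $\theta+tv\in U_v(20)$ for all $t$ in the union $\mathcal D$ of the closed discs of radius one centered at $\pm\tau$.

At $z=\theta+tv$ the equation reads $t^2-\tau^2+\phi(\theta+tv)=0$. On $\partial\mathcal D$ we have $|t^2-\tau^2|\ge1$ and $|\phi|\le\eta(1+|\theta|)^{-n-2}$. By Rouché's theorem there are two roots $t_1,t_2$ in $\mathcal D$. For $p=1,2$, the argument principle and an integration by parts give
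$$t_1^p+t_2^p-\tau^p-(-\tau)^p=-\frac p{2\pi i}\oint_{\partial\mathcal D}t^{p-1}\log\Big(1+\frac{\phi(\theta+tv)}{t^2-\tau^2}\Big)dt.$$
The contour can be kept locally fixed, so these are real holomorphic functions of $\theta$. Their norms are at most $K\eta$. The same is then true of
$$\alpha=-\tfrac12(t_1+t_2),\qquad\beta=\alpha^2-\tfrac12(t_1^2+t_2^2-2\tau^2).$$
The roots are $-\alpha\pm\sqrt{1-\theta^2-\beta}$. For real $|\theta|\le1/2$ the larger one is $-k^v(\theta)$, and Proposition 2.1 applies.

*Case 2.* For $w\in U_v(20)$, the map $z\mapsto w-\Xi(z)$ is a contraction of the closed unit ball centered at $w$. Its fixed point $z(w)$ is real holomorphic, and $|z(w)-w|\le K\eta(1+|w|)^{-n-3}$. After decreasing $\eta$, apply Case 1 to $\phi(w)=z(w)^2-w^2$. ∎

## 3 Prescribing the laws

### 3.1 The density theorem

**Theorem 3.1.** *Let $c_1,\dots,c_N\in\mathbb R^n$ be distinct, let $\lambda_1,\dots,\lambda_N>0$, and let $\mu_1,\dots,\mu_N$ be arbitrary probabilities on $\mathbb R^n$. Fix a weak neighborhood of each $\mu_i$. Then there is a germ $k$ such that, for every $i$, the function $\lambda_ik_{c_i}$ is the cumulant of a probability $\nu_i$ in that neighborhood.*

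*Furthermore, $\nu_i$ can be taken infinitely divisible whenever $\mu_i$ is, and arbitrarily close to $\mu_i$ in total variation whenever $\mu_i$ has a density.*

**Proof.** We may assume $N\ge2$. We shall push the points of the sphere in $N$ directions, in such a way that the $i$-th push is nearly invisible from the other directions.

*Step 1: preparing the laws.* Fix $\delta>0$ with $\delta|c_i|<1/2$ for all $i$, and put
$$v_i=\frac{w_{\delta c_i}}{|w_{\delta c_i}|},\qquad a_i=\frac{\delta\lambda_i}{|w_{\delta c_i}|}.$$
The image of $\mu_i$ by $x\mapsto(x,\delta\lambda_i+\delta\langle c_i,x\rangle)$ is the translate by $a_iv_i$ of a probability on $v_i^\perp$. Approximate the latter weakly by a probability $\rho_i$ on $v_i^\perp$ with mean zero, of one of two types:

- *Type I*, used if $\mu_i$ is not infinitely divisible: $\rho_i$ has finite support.
- *Type II*, used if $\mu_i$ is infinitely divisible: $\rho_i$ is compound Poisson, with a finitely supported Lévy measure.

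The mean is brought to zero by adding a small and distant atom to the law, or to its Lévy measure. We regard $L_{\rho_i}$, and also $k_{\rho_i}$ in type II, as entire functions on $\mathbb C^{n+1}$.

Let $\varepsilon>0$ be a small parameter. We write $O_i(\varepsilon^p)$ for a real holomorphic map on $U_{v_i}$ bounded by $K\varepsilon^pe^{-\gamma|z|}$, where $K,\gamma>0$ do not depend on $\varepsilon$.

*Step 2: separating the directions.* For $i\ne j$ choose a unit vector $u_{ij}$, orthogonal to none of the $v_l$, with $\langle u_{ij},v_i\rangle<0<\langle u_{ij},v_j\rangle$. Define
$$\chi_j(z)=\prod_{i\ne j}\frac12\Big(1+\tanh\frac{\langle\mathbf e,z\rangle}b\,\tanh\frac{\langle u_{ij},z\rangle}b\Big).$$
Here $b=90/\delta_0$, where $\delta_0>0$ is the least of the numbers $\langle\mathbf e,v_l\rangle$ and $|\langle u_{ij},v_l\rangle|$.

By (6), on $U_{v_l}$ every argument $\zeta$ of $\tanh$ satisfies $|\mathrm{Re}\,\zeta|\ge\frac{\delta_0}2(|\zeta|-1)$. In this region $\tanh$ is holomorphic and bounded. As $z\to\infty$ in $U_{v_l}$, the product of the two hyperbolic tangents tends exponentially fast to the sign of $\langle u_{ij},v_l\rangle$. Thus
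$$\chi_i-1=O_i(1),\qquad\chi_j=O_i(1)\quad(j\ne i).$$

*Step 3: the ovaloid.* Put
$$f_j(z)=\begin{cases}\log\big(1+\chi_j(z)(L_{\rho_j}(\varepsilon z)-1)\big)&\text{in type I},\\[2pt] \chi_j(z)\,k_{\rho_j}(\varepsilon z)&\text{in type II}.\end{cases}$$
Since $\rho_j$ is centered, the factor multiplying $\chi_j$ is bounded by $K\varepsilon^2|z|^2e^{K\varepsilon|z|}$. Hence $f_j=O_i(\varepsilon^2)$ for $i\ne j$. In particular, every $f_j$ is $O(\varepsilon^2)$ on the ball $|z|<30$. The image $S$ of the unit sphere by
$$z\mapsto z-\sum_{j=1}^N\frac{f_j(z)}{\varepsilon a_j}\,v_j$$
is therefore an ovaloid, and it tends to the sphere in $C^2$ as $\varepsilon\to0$.

*Step 4: positivity.* Fix $i$. Let $\tilde z$ be given by the last formula with the term $j=i$ omitted, so that $\tilde z-z=O_i(\varepsilon)$. For $z$ on the sphere with $\langle z,v_i\rangle>1/2$, use the projection $\theta$ of $\tilde z$ on $v_i^\perp$ as a coordinate. For any function $\psi$ put
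$$\ell_\psi(\theta)=-\varepsilon a_i\langle\tilde z,v_i\rangle+\psi(z).$$
The omitted term is parallel to $v_i$, so $\varepsilon a_ik^{v_i}=\ell_{f_i}$.

If $\psi=O_i(\varepsilon^2)$, then for small $\varepsilon$ Proposition 2.2 applies to $\Xi=\tilde z-z-\psi v_i/(\varepsilon a_i)$. It gives a positive measure $\omega$ such that
$$\ell_\psi(\theta)=\varepsilon a_i\big(-\sqrt{2-\theta^2}+L_\omega(\theta)\big),\qquad L_\omega(\theta)\le2\quad(|\theta|\le1/2).\tag{7}$$

In type II take
$$\psi=f_i(z)-k_{\rho_i}(\varepsilon\tilde z)=(\chi_i-1)k_{\rho_i}(\varepsilon z)+\big(k_{\rho_i}(\varepsilon z)-k_{\rho_i}(\varepsilon\tilde z)\big)=O_i(\varepsilon^2).$$
Since $\rho_i$ is carried by $v_i^\perp$, we obtain the Lévy exponent
$$\varepsilon a_ik^{v_i}(\theta)=k_{\rho_i}(\varepsilon\theta)+\ell_\psi(\theta).\tag{8}$$

In type I define, for each atom $y$ of $\rho_i$,
$$\psi_y=\varepsilon\langle z-\tilde z,y\rangle+\log\Big(1+(1-\chi_i)\big[(1+\varepsilon\langle z,y\rangle)e^{-\varepsilon\langle z,y\rangle}-1\big]\Big)=O_i(\varepsilon^2).$$
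This choice gives
$$e^{\varepsilon\langle\theta,y\rangle+\psi_y}=\chi_ie^{\varepsilon\langle z,y\rangle}+(1-\chi_i)(1+\varepsilon\langle z,y\rangle).$$
Because $\rho_i$ is centered, the integral of the right side against $\rho_i(dy)$ is $e^{f_i}$. Therefore
$$e^{\varepsilon a_ik^{v_i}(\theta)}=\int e^{\varepsilon\langle\theta,y\rangle+\ell_{\psi_y}(\theta)}\rho_i(dy).\tag{9}$$
By (7), this is a finite mixture of Laplace transforms of positive measures. In both types, $\varepsilon a_ik^{v_i}$ is a cumulant.

*Step 5: shrinking the ovaloid.* Let $z^*\in S$ have outer normal $\mathbf e$. Its projection $\theta_i$ on $v_i^\perp$ satisfies $|\theta_i|<1/2$ for small $\varepsilon$. By Step 4,
$$\theta\mapsto\varepsilon a_i\big(k^{v_i}(\theta_i+\theta/\varepsilon)-k^{v_i}(\theta_i)\big)$$
is the cumulant of a probability $\rho_i^\varepsilon$ on $v_i^\perp$. Its translate by $a_iv_i$ represents $\varepsilon(S-z^*)$ near $0$. Let $\nu_i$ be the projection of this translate on the first $n$ coordinates.

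If $\tilde k$ is the germ of $\varepsilon S$, then $k_{\nu_i}=\delta\lambda_i\tilde k_{\delta c_i}$ by Section 1.3. The germ $k=\delta\tilde k$ satisfies $k_c=\delta\tilde k_{\delta c}$, by (1). Hence $k_{\nu_i}=\lambda_ik_{c_i}$ for all $i$, and $\nu_i$ is infinitely divisible in type II.

It remains to locate $\nu_i$. By (7), $\ell_\psi(\theta_i+i\xi/\varepsilon)$ tends to $-a_i|\xi|$ as $\varepsilon\to0$, and its real part is at most $-a_i|\xi|+2\varepsilon a_i$. By (8) and (9), the characteristic function of $\rho_i^\varepsilon$ converges in $L^1$ to $L_{\rho_i}(i\xi)e^{-a_i|\xi|}$. Fourier inversion and Scheffé's lemma show that $\rho_i^\varepsilon$ converges in total variation to the convolution of $\rho_i$ with a Cauchy law of scale $a_i\le\delta\lambda_i$.

Let $\kappa_{i,\delta}$ be the projection of this Cauchy law on $\mathbb R^n$. Convolution with a density turns weak convergence into convergence in total variation. So, by choosing first the $\rho_i$ and then $\varepsilon$, we make $\nu_i$ as close as we wish to $\mu_i*\kappa_{i,\delta}$ in total variation. Finally, $\mu_i*\kappa_{i,\delta}$ tends to $\mu_i$ weakly as $\delta\to0$, and in total variation if $\mu_i$ has a density. ∎

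### 3.2 Other elements of $G$, and reciprocity

**Corollary 3.2.** *Let $g\in G$ have $c\ne0$, and let $c^Tm_0+d>0$. Consider the pairs $(\mu,\nu)$ of probabilities, with Laplace transforms finite near $0$ and with means $h_g(m_0)$ and $m_0$, whose variance functions satisfy $V_{F(\nu)}=T_g(V_{F(\mu)})$ near $m_0$. These pairs are weakly dense among all pairs of probabilities on $\mathbb R^n$.*

**Proof.** Apply Theorem 3.1 with $(c_1,\lambda_1)=(0,1)$ and $(c_2,\lambda_2)=(c,c^Tm_0+d)$. Then use (3): affinities act as homeomorphisms on probabilities. ∎

**Example: reciprocal pairs.** Let $n=1$, and let $X,X'$ have cumulants $k$ and $k_{-1}$. The laws $\mu$ of $1+X$ and $\nu$ of $1-X'$ satisfy, near $0$, the reciprocity equation of [9]:
$$-k_\nu(-k_\mu(\theta))=\theta.$$
So reciprocal pairs are weakly dense among all pairs of real laws, and infinitely divisible ones are dense among infinitely divisible pairs. The reciprocal of a Gaussian law is inverse Gaussian. Yet a law arbitrarily close to a Gaussian in total variation can have a reciprocal weakly close to a Bernoulli law, or to any other.

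## 4 Prescribing the directions

A *great sphere* is the intersection of the unit sphere $\mathbb S^n$ with a hyperplane $u^\perp$. For $n=1$ it is a pair of opposite points, so the next theorem then covers every closed set with $E=-E$.

**Theorem 4.1.** *Let $E\subset\mathbb S^n$ be a closed set whose complement is a union of great spheres. Then there is an ovaloid such that*

1. *for $v\in E$, the function $k^v$ is a Lévy exponent;*
2. *for $v\notin E$, no positive multiple of $k^v$ is a cumulant.*

**Proof.** If $E=\mathbb S^n$, take the sphere. Assume from now on that $E\ne\mathbb S^n$.

*The construction.* For a unit vector $u$ let $\delta(u)=\min_{v\in E}|\langle u,v\rangle|$, with $\delta(u)=1$ if $E$ is empty. Write $\mathbb S^n\setminus E$ as an increasing union of compact sets. By hypothesis, the $p$-th of them is covered by finitely many bands
$$\{v;\ |\langle u,v\rangle|<1/(10b)\},\qquad\text{with }\delta(u)>0\text{ and }b\ge p+100/\delta(u).$$
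We obtain a sequence $(u_j,b_j)$, with $b_j\to\infty$, whose bands cover $\mathbb S^n\setminus E$. Put
$$r_j(z)=\sqrt{b_j^2+\langle u_j,z\rangle^2},\qquad\phi_j=\frac{r_j^3}{(1+r_j)^{n+5}}.$$
These functions are holomorphic, with $\mathrm{Re}\,r_j>0$ and $|\phi_j|\le1$, outside the closed set
$$Z_j=\{z;\ \mathrm{Re}\langle u_j,z\rangle=0,\ |\langle u_j,z\rangle|\ge b_j\}.$$
The family $(Z_j)$ is locally finite and misses the ball $|z|<100$.

By (6), $Z_j$ also misses $\bigcup_{v\in E}U_v$, and $|\phi_j|\le K_j(1+|z|)^{-n-2}$ on this union. Choose $\varepsilon_j>0$ such that $\sum\varepsilon_jK_j\le\eta$ and $\sum\varepsilon_j$ is small, and let $\phi=\sum\varepsilon_j\phi_j$. The equation $z^2-1+\phi(z)=0$ defines an ovaloid $S$ close to the sphere. Part 1 follows from Proposition 2.2.

*A singular curve.* Let $v\notin E$ lie in the band of index $j$, and write $u=u_j$. Let $v'$ be the normalized projection of $v$ on $u^\perp$, and put
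$$I=\{l;\ \langle u_l,v'\rangle=0\},\qquad y^*=\min_{l\in I}\frac{b_l}{|\langle u_l,u\rangle|}.$$
We have $y^*\le b_j$, since $j\in I$. The minimum is attained, by finitely many indices only, since $b_l\to\infty$. At $z=iyu+tv'$ the equation of $S$ becomes
$$t^2-1-y^2+A(y)+B(y,t)=0,\tag{10}$$
where $A$ collects the terms of $\phi$ with $l\in I$ and $B$ collects the others.

For $l\notin I$, real $y$ and $\mathrm{Re}\,t>0$, we have $\mathrm{Re}\langle u_l,z\rangle\ne0$. So $B$ is holomorphic near $[0,y^*]\times\{\mathrm{Re}\,t>0\}$. The function $A$ is analytic on $[0,y^*)$ and $C^1$ on $[0,y^*]$. Each of its terms which is singular at $y^*$ begins with a positive multiple of $(y^*-y)^{3/2}$. There is thus no cancellation, and $A''(y)\to+\infty$ as $y\to y^*$.

By Rouché's theorem, (10) has a unique and simple root $t(y)$ within distance $1/2$ of $\sqrt{1+y^2}$. Locally this root is an analytic function of $(y,A)$, with non-zero derivative in $A$. Hence $t$ is analytic on $[0,y^*)$, is $C^1$ on $[0,y^*]$, and satisfies $|t''(y)|\to\infty$ at $y^*$.

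*Proof of part 2.* Suppose that $ak^v=k_\rho$ for some $a>0$ and some positive measure $\rho$ on $v^\perp$. The function
$$W(z)=e^{a\langle v,z\rangle}L_\rho(z)$$
is holomorphic wherever the projection of $\mathrm{Re}\,z$ on $v^\perp$ has norm less than $1/2$. Along the curve $z(y)=iyu+t(y)v'$, this norm is
$$|\langle u,v\rangle|\,\mathrm{Re}\,t(y)\le\frac{b_j+3/2}{10b_j}<\frac12.$$
For small imaginary $y$, the point $z(y)$ is real and lies on the side of $S$ facing $v$, so $W(z(y))=1$. By analytic continuation this identity holds on $[0,y^*]$.

Differentiating it once gives $i\,\partial_uW+t'\,\partial_{v'}W=0$. Differentiating again shows that $t''\,\partial_{v'}W$ stays bounded. At $z(y^*)$ we conclude that $\partial_{v'}W=0$, and then that $\partial_uW=0$. Since $v$ is a combination of $u$ and $v'$, we get $\partial_vW=0$ there. But $\partial_vW=aW=a$, a contradiction. ∎

**Corollary 4.2.** *Let $C\subset\mathbb R^n$ be one of the following:*

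1. *any closed set, if $n=1$;*
2. *a compact set whose complement is a union of affine hyperplanes, for instance a finite set;*
3. *a closed convex set containing no line.*

*Then there is a germ $k$ with $C(k)=C$, such that for $c\notin C$ no positive multiple of $k_c$ is a cumulant.*

**Proof.** Let $E$ be the closure of $\{\pm w_c/|w_c|;\ c\in C\}$. By (4), it suffices to check the hypothesis of Theorem 4.1. In case 1 it is automatic. In case 2, use the equator $\mathbf e^\perp$ and the great spheres corresponding to the given hyperplanes.

In case 3, the vectors $w_c$ generate a closed convex cone $\mathcal C$ containing no line. Let $v\notin\mathcal C\cup-\mathcal C$. The form $\langle\cdot,v\rangle$ takes both signs on the dual cone of $\mathcal C$, hence on its interior. It therefore vanishes at an interior point $u$, and $u^\perp$ misses $E$. ∎

**Comments.** 1) With $E=\{v;\ |\langle v,\mathbf e\rangle|\ge s\}$, the proportion of directions which give a cumulant takes every value in $[0,1]$. For $n=1$ these directions can form a Cantor set.

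2) For $C=\{0\}$ we obtain a convolution semigroup of centered densities, with Laplace transforms finite near $0$, of which no non-trivial shear is a cumulant. Proposition 7.2 of [4] is printed with no condition on $c$, and would give $C(k)=\mathbb R^n$ for this semigroup. It therefore needs an additional hypothesis, such as one-sidedness.

## 5 Arcs of shears and a constraint for $n\ge2$

### 5.1 The Kendall identity along an arc

Fix a germ $k$ and a compact set $\Delta\subset\mathbb R^n$. For $z=(\theta,s)$ near $0$ put
$$\tau_c(z)=-s-k_c(\theta+sc).$$
Then $\tau_c(z+rw_c)=\tau_c(z)-r$ and $z+\tau_c(z)w_c\in S_k$. Choose $z_0=(0,-s_0)$ with $s_0>0$ small. Then choose a small real open ball $B$ centered at $z_0$, such that $\tau_c>0$ on $\overline B$ for all $c\in\Delta$.

Let $D_c=\{X\in\mathbb R^{n+1};\ \langle w_c,X\rangle>0\}$. For $c\in C(k)\cap\Delta$, let $\nu_{c,\lambda}$ be the probability with cumulant $\lambda k_c$. Define the measure $J_c$ on $D_c$ as the image of $\nu_{c,\lambda}(dx)\,d\lambda/\lambda$ by $(\lambda,x)\mapsto(x,\lambda+\langle c,x\rangle)$. This measure and the factorizations below are borrowed from Wiener–Hopf theory; see [2, Chapter VI].

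At level $\lambda$, the integral of $e^{\langle z,X\rangle}$ is $e^{-\lambda\tau_c(z)}$. The mean of $|X|$ under the corresponding tilted probability is at most $K(\sqrt\lambda+\lambda)$. Hence, for $z\in B$ and $R>0$,
$$\int|X|\,e^{\langle z,X\rangle}J_c(dX)<\infty,\qquad\int\min(1,R|X|)\,e^{\langle z,X\rangle}J_c(dX)\le K\log(2+R).\tag{11}$$
For $\mathrm{Re}\,z\in B$, Frullani's integral gives
$$\int\big(e^{\langle z_0,X\rangle}-e^{\langle z,X\rangle}\big)J_c(dX)=\log\frac{\tau_c(z)}{\tau_c(z_0)}.\tag{12}$$

**Proposition 5.1.** *If $\Gamma\subset C(k)$ is a rectifiable arc from $c_0$ to $c_1$, then $J_{c_0}=J_{c_1}$ on the open set $\bigcap_{c\in\Gamma}D_c$.*

**Proof.** Take $\Delta\supset\Gamma$. Differentiating $k_c(\theta-ck(\theta))=k(\theta)$ in $c$ gives $\partial_ck_c=k_ck_c'$. Hence $\partial_c\log\tau_c(z)=k_c'(\theta+sc)$, and
$$\log\tau_{c_1}(z)-\log\tau_{c_0}(z)=\int_\Gamma\langle k_c'(\theta+sc),dc\rangle\qquad(z\in B).$$
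Take the gradient in $z$. By (12), the left side becomes the Laplace transform of the vector measure $X\,(J_{c_0}-J_{c_1})(dX)$.

By the Lévy–Khintchine formula, $z\mapsto k_c''(\theta+sc)$ is the Laplace transform of a positive matrix-valued measure carried by $\partial D_c$. This measure depends weakly continuously on $c\in\Gamma$, since its transform does. So the right side becomes the transform of a vector measure carried by $\bigcup_{c\in\Gamma}\partial D_c$. Uniqueness of the Laplace transform concludes the proof. ∎

**Comment.** If the segment $[0,c]$ lies in $C(k)$ and the laws have densities, this says that (2) holds for almost every $(\lambda,x)$ with $\lambda>0$ and $\lambda+\langle c,x\rangle>0$, whatever the signs of the jumps. The freedom found in Theorem 3.1 is possible because nothing is required there of the intermediate shears.

### 5.2 Convex curves are filled

**Theorem 5.2.** *Let $k$ be a germ and let $\Delta\subset\mathbb R^n$ be a compact convex set of dimension at least two. If $C(k)$ contains the relative boundary $\partial\Delta$, then it contains $\Delta$.*

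**Proof.** By taking plane sections, we may assume that $\Delta$ has dimension two.

*Step 1: a single measure.* For each $X$, the set $\{c\in\partial\Delta;\ X\in D_c\}$ is the part of a convex curve where an affine function is positive. It is therefore connected. By Proposition 5.1, the measures $J_c$ for $c\in\partial\Delta$ are restrictions of one positive measure $J$ on $\bigcup_{c\in\partial\Delta}D_c$.

*Step 2: a function vanishing on $S_k$.* Let $c$ lie on a chord $[c_1,c_2]$ with ends on $\partial\Delta$. Then $D=D_{c_1}\cup D_{c_2}$ contains $D_c$. For $\mathrm{Re}\,z\in B$ define
$$\Psi(z)=\exp\int_D\big(e^{\langle z_0,X\rangle}-e^{\langle z,X\rangle}\big)J(dX).$$
By (12), for $i=1,2$,
$$\Psi(z)=\frac{\tau_{c_i}(z)}{\tau_{c_i}(z_0)}\exp\int_{D\setminus D_{c_i}}\big(e^{\langle z_0,X\rangle}-e^{\langle z,X\rangle}\big)J(dX).\tag{13}$$
In the last integral $\langle w_{c_i},X\rangle\le0$. So (13) extends $\Psi$ holomorphically to the tube over $B+\mathbb R_+w_{c_i}$. The extension has polynomial growth, by (11) and because a Lévy exponent grows at most quadratically.

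Bochner's theorem [5, Theorem 2.5.10] states that a function holomorphic on the tube over a connected open set extends to the tube over its convex hull. Here the hull is
$$\Omega=B+\mathbb R_+w_{c_1}+\mathbb R_+w_{c_2}.$$
Polynomial growth persists over $\Omega$. To see this, choose $n+1$ real affine functions, with independent linear parts, which are at least $1$ on $\Omega$. Dividing $\Psi$ by a power of their product gives a bounded function $F$. Its extension takes no new value, as one sees by extending $1/(F-\zeta)$ for each omitted value $\zeta$.

Let $z\in B$. As $c'$ runs over the chord, $z+\tau_{c'}(z)w_{c'}$ describes a path in $S_k\cap\Omega$. By (13), $\Psi$ vanishes on $S_k$ near the start of this path. By analyticity,
$$\Psi(z+\tau_c(z)w_c)=0.\tag{14}$$

*Step 3: a polynomial.* Keep $z\in B$, and let $m$ be the image of $1_De^{\langle z,X\rangle}J(dX)$ by $X\mapsto\langle w_c,X\rangle$. For $r$ near the imaginary axis we have $\Psi(z+rw_c)=\Psi(z)p(r)q(r)$, where
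$$p(r)=\exp\int_{\lambda>0}(1-e^{r\lambda})\,m(d\lambda),\qquad q(r)=\exp\int_{\lambda<0}(1-e^{r\lambda})\,m(d\lambda).$$
By (11), $p$ is holomorphic with polynomial growth on $\mathrm{Re}\,r\le0$. Since $m$ is positive, $q$ is holomorphic with $|q|\ge1$ on $\mathrm{Re}\,r\ge0$. By Step 2, $p$ extends to an entire function of polynomial growth, so it is a polynomial. Its degree is
$$d(c)=\lim_{R\to\infty}\frac1{\log R}\int_{D_c}\big(1-e^{-R\langle w_c,X\rangle}\big)e^{\langle z,X\rangle}J(dX).\tag{15}$$
This does not depend on $z\in B$, because $\int_D|e^{\langle z,X\rangle}-e^{\langle z_0,X\rangle}|\,J(dX)$ is finite by (11).

We claim that $d(c)\le1$ implies $c\in C(k)$. In that case (14) gives $p(r)=1-r/\tau_c(z)$. Taking logarithmic derivatives and inverting the Laplace transform, we get
$$\lambda\,m(d\lambda)=e^{-\lambda\tau_c(z)}d\lambda\quad\text{on }(0,\infty).$$
In the coordinates $(\lambda,x)$ of $D_c$ we may therefore disintegrate $J=\nu_\lambda(dx)\,d\lambda/\lambda$, with $\nu_\lambda$ positive. For every $z=(\theta,s)\in B$ and almost every $\lambda$,
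$$L_{\nu_\lambda}(\theta+sc)=e^{\lambda k_c(\theta+sc)}.$$
Using a countable dense set of $z$, we see that $\lambda k_c$ is a cumulant for almost every $\lambda>0$. By the continuity theorem it is one for every $\lambda>0$, which proves the claim.

*Step 4: bounding the degree.* Let $c$ be interior to $\Delta$, and take a small circle of radius $\varepsilon$ centered at $c$ in the plane of $\Delta$. The ray from $c$ with angle $\varphi\in[0,2\pi)$ meets the circle at $a(\varphi)$ and meets $\partial\Delta$ at $b(\varphi)$. There is $\kappa<2$ such that every affine function $h$ satisfies
$$\mathrm{Leb}\{\varphi;\ h(a(\varphi))>0\}\le\kappa\,\mathrm{Leb}\{\varphi;\ h(b(\varphi))>0\}.\tag{16}$$
Indeed, there are three cases.

- If $h(c)\le0$, the first set is contained in the second.
- If $h(c)>0$ and $h$ vanishes within distance $\varepsilon/2$ of $c$ in the plane, the first set has measure at most $4\pi/3$ and the second at least $\pi$.
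- Otherwise the second set has measure at least $\pi+2\arcsin\big(\varepsilon/(2\,\mathrm{diam}\,\Delta)\big)$.

Apply (16) to $h(c')=\langle w_{c'},X\rangle-\lambda$. Integrate against $Re^{-R\lambda}d\lambda$ on $(0,\infty)$, and then against $e^{\langle z_0,X\rangle}J(dX)$. By Frullani's integral the right side becomes
$$\kappa\int_0^{2\pi}\log\Big(1+\frac R{\tau_{b(\varphi)}(z_0)}\Big)d\varphi.$$
Divide by $\log R$ and let $R\to\infty$. Formula (15) and Fatou's lemma give
$$\int_0^{2\pi}d(a(\varphi))\,d\varphi\le2\pi\kappa<4\pi.$$
Since $d$ is integer valued, some point of the circle has $d\le1$, and so belongs to $C(k)$. Let $\varepsilon\to0$. As $C(k)$ is closed, $c\in C(k)$. ∎

**Example: a triangle.** By Corollary 4.2, the three vertices of a triangle form a set $C(k)$, and so does the full triangle. By Theorem 5.2, its perimeter never does.

## 6 Conclusion

We have determined the following limits to a general theory of the action of $G$.

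- For any fixed $g$ with $c\ne0$, the relation between a law and its transform has a weakly dense graph. So (2) cannot be extended to a weakly continuous rule valid whenever the transform exists.
- For $n=1$, the sets $C(k)$ are exactly the closed subsets of $\mathbb R$.
- For $n\ge2$, they include all finite sets and all closed convex sets containing no line, and they contain every compact convex set of dimension at least two whose boundary they contain.

For $n\ge2$ we have not obtained a complete description of the sets $C(k)$. In particular, we do not know whether two sides of a triangle already force the whole triangle.
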